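\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title{When Linear Codes Reach the Capacity of a Symmetric Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear encoders of arbitrary length and density on broadcast channels whose input alphabet is a finite vector space and whose component channels are symmetric under translations. For degraded channels with any number of receivers, we prove that linear codes achieve the capacity region if and only if it is already achieved by timesharing among schemes that split a single input symbol along a chain of subspaces. For binary inputs, degradedness is not needed: linear codes achieve the capacity region if and only if plain timesharing does. Both results follow from a single-letter outer bound specific to linear codes. Timesharing is nevertheless not the limit of linear coding. We construct degraded channels over large prime fields on which linear codes give all receivers almost their single-user capacities at once, and degraded binary channels on which they obtain any prescribed fraction, less than one, of the gain of superposition coding.
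\end{abstract}

\section{Introduction}

Most error-correcting codes in use are linear. Between one sender and one receiver this restriction costs no rate, provided that the channel is symmetric~\cite{GallagerBook}. Its price in a network is much less clear.

The broadcast channel, in which one sender addresses several receivers, is a basic test case. Cover~\cite{Cover} showed that one can do better than serving the receivers in turn. In his superposition scheme, the message of the weak receiver selects the center of a cloud of codewords, and the message of the strong receiver selects a point in the cloud. The scheme is optimal for degraded channels~\cite{Bergmans,Gallager74}. It can be realized by adding independent codebooks when the noise is additive~\cite{XCW}, and also by polar codes~\cite{GAG}, but these constructions shape the cloud by a nonlinear step.

Nakamura, Morelos-Zaragoza, Saad and Kabashima~\cite{NMSK} asked whether a linear combination of linear codes can reach Cover's limit. They applied the replica method to a block-triangular ensemble of low-density parity-check codes on two binary symmetric channels, and found exactly the timesharing region in the limit of dense matrices. Their calculation does not cover other linear codes or other channels. It suggests two general statements: that linear codes cannot reach Cover's limit, and that they cannot improve on timesharing.

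The closest rigorous result that we know is due to Erez, Ordentlich and Shamai~\cite{EOS}. They proved that a binary linear code uses at least as large a fraction of capacity on the binary symmetric channel with flip probability $p$ as on the erasure channel of capacity $(1-2p)^2$ bits. This confines linear codes to timesharing when the second receiver has this binary symmetric channel and the first is sufficiently strong. Conditions for timesharing to be optimal among all codes were given in~\cite{GNSW,Beigi}. In lossy compression of Bernoulli sources, linear encoders are known to do no better than timesharing~\cite{Wu}.

Our aim is to decide both statements for channels that are symmetric under translations of a finite vector space. We obtain the following.
\begin{itemize}
\item On every degraded channel of this kind, linear codes achieve the capacity region if and only if timesharing among finitely many explicit single-symbol schemes does. Under a strict concavity condition the same holds for each maximal point of the region separately (Theorem~\ref{th:degraded}).
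\item For binary inputs, with any number of receivers and no ordering between them, linear codes achieve the capacity region if and only if plain timesharing does. This extends to prime alphabets when the channels have full rank (Theorem~\ref{th:general}).
\item The second statement is false. On certain degraded channels over large prime fields, linear codes beat timesharing by a factor arbitrarily close to the number of receivers (Theorem~\ref{th:prime}). They also beat it on certain degraded binary channels (Theorem~\ref{th:binary}). On certain non-degraded ones they even attain maximal points of the capacity region that timesharing misses (Theorem~\ref{th:face}).
\end{itemize}

Section 2 describes the channels and section 3 the codes. Section 4 analyzes a linear cloud observed through two channels. The theorems are stated and proved in section 5, and section 6 summarizes them.

\section{Broadcast channel}

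The input alphabet is $A=\F_q^m$ with $q$ prime, and logarithms are natural. A memoryless channel $W$ from $A$ to a standard Borel space is \emph{symmetric} if $A$ acts measurably on the outputs, $y\mapsto y+a$, so that $W(\cdot|x+a)$ is the translate of $W(\cdot|x)$ by $a$. Additive noise channels are symmetric. For $A=\F_2$ the definition gives the usual binary-input output-symmetric channels, including the erasure and Gaussian channels. \emph{Throughout the paper there are $K$ receivers with symmetric channels $W_1,\dots,W_K$ of positive capacities $c_1,\dots,c_K$.}

Let $I_k(P)$ be the mutual information across $W_k$ for the input distribution $P$. This function is continuous, concave and invariant under translations of $P$. Hence $c_k=I_k(\pi)$, where $\pi$ is uniform. For a subspace $H\subseteq A$, we write $I_k(H)$ for the value at the uniform distribution on $H$.

For a character $\chi$ of $A$, put $\hat P(\chi)=\sum_xP(x)\chi(x)$. With a uniform input $X$ and output $Y_k$, define
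\[
g_{k,\chi}(y)=\E[\chi(X)\mid Y_k=y],\qquad \eta_k(\chi)=\E|g_{k,\chi}(Y_k)|^2 .
\]
Symmetry and Fourier inversion give
\begin{equation}\label{eq:fourier}
I_k(P)=c_k-D(PW_k\|\pi W_k),\qquad
\frac{d(PW_k)}{d(\pi W_k)}=\sum_\chi\hat P(\chi)\,\overline{g_{k,\chi}} .
\end{equation}
Thus $I_k(P)$ depends only on the coefficients $\hat P(\chi)$ with $\eta_k(\chi)>0$. We say that $W_k$ has \emph{full rank} if $\eta_k(\chi)>0$ for all $\chi$. For $A=\F_2$ this follows from $c_k>0$.

We will need a quantitative form of concavity. By symmetry, $\E[g_{k,\chi}(Y_k)\mid X=x]=\eta_k(\chi)\chi(x)$. Since $|g_{k,\chi}|\le1$, it follows that $\|PW_k-P'W_k\|_1\ge\eta_k(\chi)|\hat P(\chi)-\hat P'(\chi)|$. If $P$ is a random distribution with mean $P'$, Pinsker's inequality therefore yields
\begin{equation}\label{eq:curv}
I_k(P')-\E I_k(P)=\E D(PW_k\|P'W_k)\ge\frac{\eta_k(\chi)^2}{2}\Big(\E|\hat P(\chi)|^2-|\hat P'(\chi)|^2\Big).
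\end{equation}

The sender encodes independent uniform messages $M_1,\dots,M_K$ into a word of length $N$, and receiver $k$ must recover $M_k$. The \emph{capacity region} $\cC$ is the closure of the set of rate vectors achievable with vanishing error probability. A point of $\cC$ is \emph{maximal} if no other point of $\cC$ is at least as large in every coordinate. The \emph{timesharing region} is
\[
\cT=\Big\{R\ge0:\ \sum_kR_k/c_k\le1\Big\}.
\]

The broadcast channel is \emph{degraded} if each $W_{k+1}$ is $W_k$ followed by a further channel. It is convenient to describe superposition coding through posterior distributions. Call a sequence of random distributions $P_0,\dots,P_K$ on $A$ a \emph{ladder} if $P_0$ is a point mass, $P_K=\pi$, and $\E[P_{k-1}\mid P_k,\dots,P_K]=P_k$ for all $k$. On a degraded channel, every ladder gives a point $r\in\cC$ with
\begin{equation}\label{eq:ladder}
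r_k=\E I_k(P_k)-\E I_k(P_{k-1}).
\end{equation}
Indeed, these are the superposition rates $I(U_{k-1};Y_k\mid U_k)$ of~\cite{Cover,Bergmans} for $U_k=(P_k,\dots,P_K)$. Moreover, a receiver can decode the messages of all weaker receivers, so their rates may be handed to it. On a degraded channel, therefore,
\begin{equation}\label{eq:transfer}
r\in\cC,\quad R\ge0,\quad \sum_{j\ge k}R_j\le\sum_{j\ge k}r_j\ \text{ for all }k\qquad\Longrightarrow\qquad R\in\cC .
\end{equation}

\section{Linearly combined codes}

A \emph{linear code} has messages $M_k\in\F_q^{d_k}$ and an encoder
\[
X=G_1M_1+\dots+G_KM_K\in A^N,
\]
where the $G_k$ are arbitrary $\F_q$-linear maps. The rates are $R_k=(d_k\ln q)/N$, and the decoders are unrestricted. This class contains the codes of~\cite{NMSK} and all encoders that are linear over $\F_{q^m}$. Let $\cL$ be the closure of the set of rates achievable by linear codes. Linear codes achieve each $c_k$ and can be concatenated, so $\cL$ is convex and $\cT\subseteq\cL\subseteq\cC$.

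For a random word $X$, let $J_k(X)=I(X;Y_k)$, where $Y_k$ is now the whole word seen by receiver $k$. We write $J_k(C)$ when $X$ is uniform on a subspace $C$. By symmetry, a coset of $C$ gives the same value.

Let $C_k$ be the sum of the images of $G_1,\dots,G_k$, with $C_0=0$. Given $M_{k+1},\dots,M_K$, the codeword is uniform on a coset of $C_k$. These cosets are the clouds of the code. For reliable codes, Fano's inequality gives
\begin{equation}\label{eq:fano}
NR_k\le I(M_k;Y_k\mid M_{k+1},\dots,M_K)+o(N)=J_k(C_k)-J_k(C_{k-1})+o(N).
\end{equation}
In the other direction we use multilevel coding~\cite{IH}, in the following standard form.

\begin{lemma}\label{lem:ach}
For every $n$ and every chain of subspaces $0=C_0\subseteq C_1\subseteq\dots\subseteq C_K=A^n$, the region $\cL$ contains the point
\[
R_j=\frac1n\min_{k\le j}\big[J_k(C_j)-J_k(C_{j-1})\big],\qquad j=1,\dots,K.
\]
On a degraded channel the minimum is attained at $k=j$.
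\end{lemma}

\begin{proof}
Write $C_j=C_{j-1}\oplus V_j$. Over $L$ blocks of length $n$, send $\sum_j(G_jM_j+D_j)$, where $G_j$ is a uniformly random linear map into $V_j^L$ and $D_j$ is uniform on $V_j^L$, all independent. Receiver $k$ decodes the layers $j=K,\dots,k$ in turn, each time treating the lower layers as noise.

Averaged over the ensemble, this noise is uniform on $C_{j-1}^L$. Given the higher layers, layer $j$ thus sees a memoryless channel with mutual information $J_k(C_j)-J_k(C_{j-1})$ per block. Its codewords are uniform and pairwise independent, so the error probability vanishes at every smaller rate~\cite[section 6.2]{GallagerBook}. Fix a good realization. The sender may omit the $D_j$, since each receiver can translate its output instead. The last assertion is data processing.
\end{proof}

For a degraded channel, the case $n=1$ gives the finitely many points
\[
\big(I_k(H_k)-I_k(H_{k-1})\big)_{k=1}^K,\qquad 0=H_0\subseteq H_1\subseteq\dots\subseteq H_K=A .
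\]
The \emph{subspace region} $\cS\subseteq\cL$ consists of the nonnegative vectors dominated by convex combinations of these points. If $m=1$, the only subspaces are $0$ and $A$, and $\cS=\cT$.

\section{Statistical mechanics of a cloud}

By (\ref{eq:fano}), the information carried by a cloud is a gain for one receiver and a loss for another. In this section we compare the two quantities for any two receivers, labeled $1$ and $2$. No ordering between them is assumed.

\subsection{Macroscopic analysis -- an exact sum rule}

Let $X\in A^N$ be any random word. Observe each coordinate independently through $W_1$ with probability $\alpha$, through $W_2$ with probability $\beta$, and not at all otherwise. The observer knows which case occurred. Let $P_i^{\alpha,\beta}$ be the posterior distribution of $X_i$ given the observations of all other coordinates. Define the random distribution
\begin{equation}\label{eq:P}
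P=P_i^{t,1-t},\qquad i\text{ uniform on }\{1,\dots,N\},\quad t\text{ uniform on }[0,1].
\end{equation}
The next identity is the Csisz\'ar--K\"orner sum identity~\cite{CK}, written as an area theorem~\cite{MMRU}.

\begin{lemma}\label{lem:sum}
Let $u_k(\alpha,\beta)=N^{-1}\sum_i\E I_k(P_i^{\alpha,\beta})$. Then
\begin{equation}\label{eq:sum}
\frac{J_1(X)}N=\E I_1(P)+S,\qquad\frac{J_2(X)}N=\E I_2(P)+S,
\end{equation}
with the same number
\begin{equation}\label{eq:S}
S=\int_0^1\big[u_1(t,0)-u_1(t,1-t)\big]dt=\int_0^1\big[u_2(0,1-t)-u_2(t,1-t)\big]dt\ \ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $N\Phi(\alpha,\beta)$ be the mutual information between $X$ and the observations. Suppose that coordinate $i$ has its own probabilities $\alpha_i,\beta_i$. By the chain rule, the part of the mutual information that depends on them is $\alpha_i\E I_1(P_i^{\alpha,\beta})+\beta_i\E I_2(P_i^{\alpha,\beta})$. Hence $\partial_\alpha\Phi=u_1$ and $\partial_\beta\Phi=u_2$. Integration along the sides of the triangle with corners $(0,0)$, $(1,0)$, $(0,1)$ gives
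\begin{gather*}
\frac{J_1(X)}N=\int_0^1u_1(t,0)\,dt,\qquad \frac{J_2(X)}N=\int_0^1u_2(0,1-t)\,dt,\\
\frac{J_1(X)-J_2(X)}N=\int_0^1(u_1-u_2)(t,1-t)\,dt .
\end{gather*}
These imply (\ref{eq:sum}) and the equality of the two integrals in (\ref{eq:S}). Both $P_i^{t,0}$ and $P_i^{0,1-t}$ are conditional expectations of $P_i^{t,1-t}$, so the integrands are nonnegative by concavity.
\end{proof}

A word with independent coordinates, which is the model for Cover's cloud, has $S=0$ whatever their bias. We now show that a linear cloud cannot imitate this.

\subsection{Microscopic analysis -- growth of the overlap}

From here to the end of the section, $X$ is uniform on a subspace $C\subseteq A^N$. The following lemma combines the Nishimori identity~\cite{Nishimori} with the Efron--Stein inequality. This way of using a variance is due to Reeves and Pfister~\cite{RP}, who applied it to Reed--Muller codes.

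\begin{lemma}\label{lem:growth}
Fix $i$ and $\chi$. The overlap $Q(t)=\E|\hat P_i^{t,0}(\chi)|^2$ is a polynomial in $t$, and
\[
tQ'(t)\ge Q(t)\big(1-Q(t)\big),\qquad 0\le t\le1 .
\]
The same holds with $P_i^{0,t}$ in place of $P_i^{t,0}$.
\end{lemma}

\begin{proof}
Let $O=(O_j)_{j\ne i}$ be the observations and $f(O)=\E[\chi(X_i)\mid O]$. Let $f_j$ be the same conditional expectation with $O_j$ omitted. Translation by a codeword $x\in C$ preserves the law of $X$. Bayes' formula thus gives $f(O+x)=\chi(x_i)f(O)$, and likewise for $f_j$. Writing $\E_0$ for expectation given $X=0$, we obtain
\begin{gather*}
\E_0f=\E\big[f\,\overline{\chi(X_i)}\big]=Q,\qquad \E_0|f|^2=\E|f|^2=Q,\\
\E_0|f-f_j|^2=\E|f-f_j|^2=\E|f|^2-\E|f_j|^2 .
\end{gather*}
Given $X=0$, the $O_j$ are independent, and $f_j$ does not depend on $O_j$. The Efron--Stein inequality~\cite[Theorem 3.1]{BLM}, applied to real and imaginary parts, gives
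\[
Q-Q^2=\E_0|f-\E_0f|^2\le\sum_{j\ne i}\E_0|f-f_j|^2=\sum_{j\ne i}\big(\E|f|^2-\E|f_j|^2\big).
\]
If coordinate $j$ is observed with its own probability $t_j$, then $\E|f|^2$ is affine in each $t_j$ and equals $\E|f_j|^2$ at $t_j=0$. The $j$th term on the right is therefore $t\,\partial Q/\partial t_j$, and the sum is $tQ'(t)$.
\end{proof}

Define a continuous, translation invariant penalty by
\begin{equation}\label{eq:psi}
\psi_{1,2}(P)=\frac1{|A|-1}\sum_{\chi\ne1}\omega_\chi\,|\hat P(\chi)|^2\big(1-|\hat P(\chi)|^2\big),\qquad
\omega_\chi=\frac{\eta_1(\chi)^2\eta_2(\chi)^2}{4\big(\eta_1(\chi)^2+\eta_2(\chi)^2\big)},
\end{equation}
with $\omega_\chi=0$ when the numerator vanishes.

\begin{lemma}\label{lem:key}
If $X$ is uniform on a subspace, the quantities in Lemma~\ref{lem:sum} satisfy $S\ge\E\psi_{1,2}(P)$.
\end{lemma}

\begin{proof}
Fix $\chi$ with $\omega_\chi>0$, and fix $i$. Put
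\[
Q_1(t)=\E|\hat P_i^{t,0}(\chi)|^2,\qquad Q_2(t)=\E|\hat P_i^{0,1-t}(\chi)|^2,\qquad Q_*(t)=\E|\hat P_i^{t,1-t}(\chi)|^2 .
\]
Then $Q_*\ge\max(Q_1,Q_2)$. Let $\Delta_i=\int_0^1(2Q_*-Q_1-Q_2)\,dt$. Applying (\ref{eq:curv}) conditionally in each of the two expressions (\ref{eq:S}) gives
\begin{equation}\label{eq:Delta}
\frac1N\sum_i\Delta_i\le\Big(\frac2{\eta_1(\chi)^2}+\frac2{\eta_2(\chi)^2}\Big)S=\frac S{2\omega_\chi}.
\end{equation}
A small $S$ thus forces $Q_1$ and $Q_2$ to be close. However, Lemma~\ref{lem:growth} says that they move in opposite directions:
\[
tQ_1'\ge Q_1(1-Q_1),\qquad -(1-t)Q_2'\ge Q_2(1-Q_2).
\]
With $d=Q_1-Q_2$, these inequalities and an integration by parts give
\begin{align*}
\int_0^{1/2}Q_1(1-Q_1)\,dt+\int_{1/2}^1Q_2(1-Q_2)\,dt
&\le\int_0^1\min(t,1-t)\,d'(t)\,dt\\
&\le\int_0^1|d(t)|\,dt\le\Delta_i .
\end{align*}
The function $z(1-z)$ is $1$-Lipschitz on $[0,1]$, so replacing $Q_1$ and $Q_2$ by $Q_*$ on the left adds at most $\Delta_i$. Hence $\int_0^1Q_*(1-Q_*)\,dt\le2\Delta_i$. We average over $i$ and use (\ref{eq:Delta}) and the concavity of $z(1-z)$ to get
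\[
\omega_\chi\,\E\Big[|\hat P(\chi)|^2\big(1-|\hat P(\chi)|^2\big)\Big]\le S .
\]
This is trivially true when $\omega_\chi=0$. Averaging over $\chi\ne1$ completes the proof.
\end{proof}

\section{Results}

\subsection{An outer bound for linear codes}

\begin{theorem}\label{th:outer}
Consider any two receivers, labeled $1$ and $2$, of a symmetric broadcast channel. For every $R\in\cL$ there are a random distribution $P$ on $A$ and a number $S\ge\E\psi_{1,2}(P)$ such that
\[
R_1\le\E I_1(P)+S,\qquad R_2\le c_2-\E I_2(P)-S .
\]
In particular, for every $\lambda\ge1$,
\[
R_1+\lambda R_2\le\lambda c_2+\max_P\big[I_1(P)-\lambda I_2(P)-(\lambda-1)\psi_{1,2}(P)\big].
\]
\end{theorem}

\begin{proof}
Use (\ref{eq:fano}) for $k=1,2$, together with $J_2(C_2)\le Nc_2$, and apply Lemmas~\ref{lem:sum} and~\ref{lem:key} to $C_1$. The number $S$ lies in $[0,\ln|A|]$, and the law of $P$ ranges over a weakly compact set. Since $I_1$, $I_2$ and $\psi_{1,2}$ are continuous, the inequalities pass to a subsequential limit.
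\end{proof}

With $S=0$ the two bounds are Cover's rates. Linearity therefore forces a rate of at least $\E\psi_{1,2}(P)$ to be moved from the second receiver to the first, at one nat per nat.

\subsection{Degraded channels}

\begin{theorem}\label{th:degraded}
Consider a degraded symmetric broadcast channel with input $\F_q^m$ and any number of receivers.
\begin{enumerate}
\item[(a)] $\cL=\cC$ if and only if $\cS=\cC$.
\item[(b)] Suppose also that $I_k-I_{k+1}$ is strictly concave for each $k<K$. Then a maximal point of $\cC$ belongs to $\cL$ if and only if it belongs to $\cS$.
\end{enumerate}
For binary inputs, the hypothesis of (b) holds whenever the capacities are distinct.
\end{theorem}

\begin{proof}
Since $\cS\subseteq\cL\subseteq\cC$, only the ``only if'' statements and the final assertion need proof.

\emph{Step 1.} We show that for each $R\in\cL$ there are a ladder, with rates $r$ as in (\ref{eq:ladder}), and numbers $S_0,\dots,S_K$ such that
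\begin{equation}\label{eq:K}
\begin{gathered}
R_k\le r_k+S_k-S_{k-1}\quad(1\le k\le K),\\
S_0=S_K=0,\qquad S_k\ge\E\psi_{k,k+1}(P_k)\quad(0<k<K).
\end{gathered}
\end{equation}
Take a linear code, and generate each $Y_{k+1}$ from $Y_k$ by the degrading channel. Choose $i$ and $t$ as in (\ref{eq:P}), and put each coordinate $j\ne i$ into a set $E$ independently with probability $t$. Let $D\in A$ be uniform and independent of everything else. For $0<k<K$, let the data $\cU_k$ consist of
\begin{itemize}
\item $i$, $t$, $E$, $D$ and the messages $M_{k+1},\dots,M_K$;
\item the word $Y_k$ on $E$, and the words $Y_{k+1},\dots,Y_K$ on all coordinates except $i$.
\end{itemize}
Then $\cU_k$ contains $\cU_{k+1}$. Let $P_k$ be the posterior of $X_i+D$ given $\cU_k$, let $P_0$ be the point mass at $X_i+D$, and let $P_K=\pi$. This is a ladder.

Only the least degraded observation of each coordinate affects the posterior. Up to a translation, $P_k$ is therefore the random distribution (\ref{eq:P}) for the subspace $C_k$ and the channels $W_k,W_{k+1}$. Lemmas~\ref{lem:sum} and~\ref{lem:key} give
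\[
J_k(C_k)/N=\E I_k(P_k)+S_k,\qquad J_{k+1}(C_k)/N=\E I_{k+1}(P_k)+S_k,
\]
with $S_k\ge\E\psi_{k,k+1}(P_k)$. Inserting these and $J_K(C_K)\le Nc_K$ into (\ref{eq:fano}) proves (\ref{eq:K}) up to $o(1)$. The laws of ladders form a weakly compact set, so we may pass to a limit.

\emph{Step 2.} We show that $R\in\cS$ if all $S_k$ vanish. Let $H_k$ be the random subspace spanned by differences of points in the support of $P_k$. In a ladder the support of $P_{k-1}$ almost surely lies in that of $P_k$. Hence $0=H_0\subseteq\dots\subseteq H_K=A$.

Fix $0<k<K$, and let $\tilde P_k$ be uniform on the coset of $H_k$ that supports $P_k$. It is an average of translates of $P_k$, so $I_k(P_k)\le I_k(H_k)$. The characters trivial on $H_k$ are exactly those with $|\hat P_k(\chi)|=1$. On these the Fourier coefficients of $\tilde P_k$ and $P_k$ agree, and on all others the coefficients of $\tilde P_k$ vanish.

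Now let $\eta_{k+1}(\chi)>0$. Degradedness gives $\eta_k(\chi)>0$, so $S_k=0$ forces $|\hat P_k(\chi)|\in\{0,1\}$ almost surely. The coefficients of $P_k$ and $\tilde P_k$ thus agree at every such $\chi$, and (\ref{eq:fourier}) gives $I_{k+1}(P_k)=I_{k+1}(H_k)$. Consequently
\[
R_k\le r_k\le\E\big[I_k(H_k)-I_k(H_{k-1})\big]\qquad(1\le k\le K),
\]
which means that $R\in\cS$.

\emph{Step 3: proof of (a).} Suppose that $\cL=\cC$. For weights $\mu\ge0$, let $h_{\cC}(\mu)$ and $h_{\cS}(\mu)$ be the maxima of $\mu\cdot R$ over the two regions. First let $0<\mu_1<\dots<\mu_K$, and let $R$ attain $h_{\cC}(\mu)$. By (\ref{eq:K}),
\[
\mu\cdot R\le\mu\cdot r-\sum_{k<K}(\mu_{k+1}-\mu_k)S_k .
\]
Since $r\in\cC$, all $S_k$ vanish and $R\in\cS$. By continuity, $h_{\cC}=h_{\cS}$ on all nondecreasing weights.

For general $\mu$, put $\bar\mu_k=\max_{j\le k}\mu_j$, and let $j(k)$ be the first index attaining this maximum. Given a chain of subspaces of $A$, hand layer $k$ to receiver $j(k)$. As $j(k)$ is nondecreasing, this merges consecutive layers and produces another chain. By degradedness no layer loses rate. Hence $h_{\cS}(\mu)\ge h_{\cS}(\bar\mu)=h_{\cC}(\bar\mu)\ge h_{\cC}(\mu)$, and $\cS=\cC$.

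\emph{Step 4: proof of (b).} Let $R\in\cL$ be maximal in $\cC$, and suppose that some $S_k$ is positive. Summing (\ref{eq:K}) gives
\begin{equation}\label{eq:tails}
\sum_{j\ge s}R_j\le\sum_{j\ge s}r_j-S_{s-1}\qquad(1\le s\le K).
\end{equation}
There is therefore a smallest $l>k$ with $r_l>0$, and it satisfies
\begin{equation}\label{eq:slack}
\sum_{j\ge l}R_j\le\sum_{j>k}R_j\le\sum_{j\ge l}r_j-S_k .
\end{equation}
Replace $P_{l-1}$ by $P_l$. The result is a ladder whose rates $r'$ differ from $r$ only in that $r'_l=0$ and $r'_{l-1}=r_{l-1}+r_l+\sigma$, where
\[
\sigma=\E(I_{l-1}-I_l)(P_l)-\E(I_{l-1}-I_l)(P_{l-1}).
\]
Since $r_l>0$, the distributions $P_{l-1}$ and $P_l$ differ with positive probability. Strict concavity gives $\sigma>0$.

Compare the tail sums of $(1-\varepsilon)r+\varepsilon r'\in\cC$ with those of $r$. The tails starting after $l$ are unchanged, the tail starting at $l$ loses $\varepsilon r_l$, and the earlier tails gain $\varepsilon\sigma$. For small $\varepsilon>0$, (\ref{eq:transfer}), (\ref{eq:tails}) and (\ref{eq:slack}) show that $R+(\varepsilon\sigma,0,\dots,0)\in\cC$. This contradicts maximality. All $S_k$ thus vanish, and $R\in\cS$.

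Finally, let $A=\F_2$ and $c_k>c_{k+1}$. The function $I_k-I_{k+1}$ is concave by data processing. By (\ref{eq:fourier}) it is real analytic in $\hat P(\chi)\in(-1,1)$, where $\chi$ is the nontrivial character. It vanishes at the endpoints and is positive at the center. It is therefore affine on no interval, and so is strictly concave.
\end{proof}

In particular, linear codes can achieve the capacity region of a degraded symmetric channel only if that region is a polytope. For the two binary symmetric channels of~\cite{NMSK}, no sequence of linear codes approaches any maximal point of Cover's region outside the timesharing region.

\subsection{Channels that need not be degraded}

The next proof uses only a neighborhood of one corner of $\cC$ and requires no formula for the whole region. It covers, for example, the binary channels for which the inner and outer bounds studied in~\cite{GNSW} differ.

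\begin{theorem}\label{th:general}
Consider a symmetric broadcast channel with any number of receivers. Suppose that the input is binary or, more generally, that $A=\F_q$ with $q$ prime and every $W_k$ has full rank. Then $\cL=\cC$ if and only if $\cT=\cC$.
\end{theorem}

\begin{proof}
One direction follows from $\cT\subseteq\cL\subseteq\cC$. For the other, assume that $\cL=\cC$. Write $k\preceq l$ if $c_k\ge c_l$ and $I_k(P)/c_k\le I_l(P)/c_l$ for all $P$. We show that any two receivers are comparable, and then that this implies $\cC=\cT$.

\emph{Step 1: nonlinear codes near a corner.} Suppose that receivers $1$ and $2$ are incomparable, with $c_1\ge c_2$. Then some $P^*$ has $I_1(P^*)/c_1>I_2(P^*)/c_2$. There is also a $P'$ with
\[
\gamma:=\big(c_1-I_1(P')\big)-\big(c_2-I_2(P')\big)>0 .
\]
Indeed, a point mass will do if $c_1>c_2$, and otherwise $P'$ exists because $2\not\preceq1$. For $0\le r\le c_1$, let
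\[
F(r)=\min\{\E I_2(P):\ \E I_1(P)=r\},
\]
the minimum being over random distributions. It is attained by a finitely valued $P^{(r)}$. The function $F$ is convex and nondecreasing, with $F(0)=0$.

For small $r>0$, put $\beta=r/\gamma$ and split the block into parts of relative lengths $1-\beta$ and $\beta$. Use random superposition coding in which a symbol of the cloud center is a uniformly translated sample of $P^{(r)}$ in the first part, and a uniform translate of $P'$ in the second. The transmitted symbols are drawn from these distributions. The information per symbol that receivers $1$ and $2$ have about the center is, respectively,
\[
(1-\beta)(c_1-r)+\beta\big(c_1-I_1(P')\big),\qquad(1-\beta)\big(c_2-F(r)\big)+\beta\big(c_2-I_2(P')\big).
\]
The first minus the second is at least $-r+\beta\gamma=0$. Both receivers can thus decode centers at any rate below the second number, and we use the center for part of $M_2$. Within a cloud, the first part of the block carries $M_1$ at rate $(1-\beta)r$, and the second carries the rest of $M_2$ at rate $\beta I_2(P')$. Therefore $\cC$ contains a point with
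\begin{equation}\label{eq:corner}
R_1=(1-\beta)r,\qquad R_2=c_2-(1-\beta)F(r)\ge c_2-F(r).
\end{equation}

\emph{Step 2: linear codes miss this point.} Put $r_0=I_1(P^*)$ and fix $\theta$ with $F(r_0)/r_0<\theta<c_2/c_1$. In particular $\theta<1$. There is a constant $\kappa>0$ such that
\begin{equation}\label{eq:coerce}
\max\{I_2(P)-\theta I_1(P),0\}+(1-\theta)\psi_{1,2}(P)\ge\kappa I_1(P)^{3/2}\qquad\text{for all }P .
\end{equation}
To see this, note that all $\omega_\chi$ are positive and that every nontrivial character of $\F_q$ is injective. Hence $\psi_{1,2}$ vanishes only at the point masses and at $\pi$. At $\pi$ the first term equals $c_2-\theta c_1>0$. By compactness it remains to consider distributions with small $\delta=1-\max_xP(x)$. For these, $\psi_{1,2}(P)$ is at least a constant times $\delta$, while $I_1(P)\le H(P)=O(\delta\ln(1/\delta))$. This proves (\ref{eq:coerce}).

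Let $s$ be the slope of a supporting line of $F$ at $r$. For small $r$ we have $0\le s\le F(r_0)/(r_0-r)\le\theta$. The function
\[
\Lambda(P)=I_2(P)-F(r)-s\big(I_1(P)-r\big)
\]
is nonnegative. Evaluating it at a point mass gives $sr\ge F(r)$, so $\Lambda\ge\max\{I_2-\theta I_1,0\}$.

By assumption the point (\ref{eq:corner}) lies in $\cL$. Theorem~\ref{th:outer} provides $P$ and $S\ge\E\psi_{1,2}(P)$ with
\begin{equation}\label{eq:need}
\E I_1(P)+S\ge(1-\beta)r,\qquad \E I_2(P)+S\le F(r).
\end{equation}
It follows that
\[
\E\Lambda(P)+(1-s)S\le s\beta r\le r^2/\gamma .
\]
Thus $S=O(r^2)$. By (\ref{eq:coerce}) and Jensen's inequality, also $\kappa(\E I_1(P))^{3/2}\le r^2/\gamma$. Hence $\E I_1(P)+S=O(r^{4/3})$, which contradicts (\ref{eq:need}) as $r\to0$.

\emph{Step 3: comparability implies timesharing.} For two receivers, compare~\cite{Beigi}. The relation $\preceq$ is transitive and, as just shown, total. Relabel the receivers so that $1\preceq2\preceq\dots\preceq K$. Lemma~\ref{lem:sum} holds for every random word $X$, so
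\[
J_k(X)/c_k\le J_{k+1}(X)/c_{k+1}
\]
for every input law. For any reliable code, linear or not, Fano's inequality gives
\[
NR_k\le I(X;Y_k\mid M_{k+1},\dots,M_K)-I(X;Y_k\mid M_k,\dots,M_K)+o(N).
\]
Divide by $c_k$ and sum over $k$. For $k<K$, the positive term with index $k$ is at most the term subtracted at index $k+1$. What remains is at most $I(X;Y_K)/c_K+o(N)\le N+o(N)$. Hence $\cC=\cT$.
\end{proof}

\subsection{Linear codes beyond the timesharing limit}

For prime alphabets, the results above might suggest that $\cL=\cT$. This fails by the largest possible factor. Measure the gain of a region $\mathcal R$ over timesharing by
\[
\Gamma(\mathcal R)=\max_{R\in\mathcal R}\sum_k\frac{R_k}{c_k}-1,
\]
so that $0\le\Gamma(\cL)\le\Gamma(\cC)\le K-1$. Our first construction places repetition codes inside random linear codes, a device that Shor and Smolin~\cite{SS} used to exceed the hashing bound for quantum channels.

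\begin{theorem}\label{th:prime}
For every $K\ge2$ and $0<\varepsilon<1$, there are a prime $q$ and a degraded symmetric broadcast channel with input $\F_q$, satisfying the hypothesis of Theorem~\ref{th:degraded}(b), such that $(1-\varepsilon)(c_1,\dots,c_K)\in\cL$.
\end{theorem}

\begin{proof}
Let $B$ be a large integer. Implied constants depend only on $K$. Choose a large prime $q$ and integers $1\le L_j<q$ so that
\[
b_j:=\ln(q/L_j)=B^{3(K-j)+1}+O(1),\qquad\text{and put}\quad a_j=\tfrac12B^{-2(K-j)} .
\]
A \emph{look of type $j$} at a symbol $x$ returns $x+Z_j$ with probability $a_j$, where $Z_j$ is uniform on $\{0,\dots,L_j-1\}$, and an erasure otherwise. Receiver $k$ gets independent looks of types $k,\dots,K$ at each symbol. The channel is symmetric and degraded. From $a_kb_k\le c_k\le\sum_{j\ge k}a_jb_j$ we get $c_k=(1+O(1/B))a_kb_k$.

The difference $I_k-I_{k+1}$ is the information in look $k$ given the later looks. Conditioning on the erasure pattern writes it as a positive combination of concave functions, one of which is $I(X;X+Z_k)$. This one is strictly concave, because the law of $Z_k$ has no vanishing Fourier coefficient when $q$ is prime.

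Put $n_k=B^{2(K-k)-1}$ for $k<K$, $n_K=1$ and $n=n_1$. Let $C_k\subseteq A^n$ consist of the words that are constant on consecutive blocks of length $n_k$. These subspaces form a chain. A single unerased look of type $k$ in a block supplies information $b_k$. Since $n_ka_k=1/(2B)$ for $k<K$,
\[
\frac{J_k(C_k)}n\ge\frac{1-(1-a_k)^{n_k}}{n_k}\,b_k=(1-O(1/B))c_k .
\]
For $k=K$ the left side equals $c_K$.

On the other hand, $\ell\ge1$ unerased looks of type $j$ at the same symbol have at most $\ell qL_j^{\ell-1}$ possible outcomes. To specify an outcome, it suffices to give the position of a smallest noise value, the output there, and the offsets of the other outputs from it. These looks therefore carry information at most $b_j+\ln\ell$. Looks of different types are independent given the symbol, so
\[
\frac{J_{k+1}(C_k)}n\le\frac1{n_k}\sum_{j>k}(b_j+\ln n_k)=O\Big(\frac{b_{k+1}}{n_k}\Big)=O\Big(\frac{c_{k+1}}B\Big),
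\]
where we used $n_ka_{k+1}=B/2$. Lemma~\ref{lem:ach} now gives $R_k\ge(1-O(1/B))c_k$ for all $k$.
\end{proof}

For degraded binary channels with distinct capacities, Theorem~\ref{th:degraded}(b) shows that $\Gamma(\cL)<\Gamma(\cC)$ whenever $\Gamma(\cC)>0$. The next result shows that no better universal ratio is possible. It also shows that $\cL$ cannot be computed from Lemma~\ref{lem:ach} with a universal bound on $n$.

\begin{theorem}\label{th:binary}
Among degraded symmetric broadcast channels with binary input and two receivers, the following exist.
\begin{enumerate}
\item[(a)] For every $0<\theta<1$, a channel with $\Gamma(\cL)>\theta\,\Gamma(\cC)>0$.
\item[(b)] For every $n_0$, a channel with $\Gamma(\cL)>0$ for which all points given by Lemma~\ref{lem:ach} with $n\le n_0$ lie in $\cT$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<a<1$ and $0<p<1/2$. Each position is independently marked with probability $a$, and both receivers see the marks. Unmarked bits are flipped with probability $p$ for both receivers. Marked bits reach receiver $1$ intact, and are flipped with probability $\varepsilon$ for receiver $2$. The channel is degraded, and as $\varepsilon\to0$,
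\[
\zeta:=c_1-c_2=a\varepsilon\ln(1/\varepsilon)+O(\varepsilon).
\]
The bounds $R_1+R_2\le c_1$ and $R_2\le c_2$ imply $\Gamma(\cC)\le\zeta/c_1$.

For a subspace $C\subseteq\F_2^n$, let $e_C(a)$ be the probability, averaged over $i$, that bit $i$ of a codeword is not determined by the other marked bits. Let the input be uniform on $C$. The law of $Y_2$ is polynomial in $\varepsilon$ and equals that of $Y_1$ at $\varepsilon=0$. Flipping one marked bit produces an output that is impossible for receiver $1$ exactly when that bit is determined by the other marked bits. Such outputs thus have total probability $na(1-e_C(a))\varepsilon+O(\varepsilon^2)$. The entropy terms of all other outputs change by $O(\varepsilon)$, so
\[
H(Y_2)-H(Y_1)=na\big(1-e_C(a)\big)\varepsilon\ln(1/\varepsilon)+O(\varepsilon).
\]
Since $H(Y_2|X)-H(Y_1|X)=n\zeta$, we get $(J_1(C)-J_2(C))/(n\zeta)\to e_C(a)$. The chain $0\subseteq C\subseteq\F_2^n$ gives a point of $\cL$ with gain
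\[
\Gamma_C=\frac{J_1(C)}{nc_1}-\frac{J_2(C)}{nc_2}=\frac\zeta{c_2}\left[\frac{J_1(C)-J_2(C)}{n\zeta}-\frac{J_1(C)}{nc_1}\right].
\]
For fixed $a$, $p$ and $C$, therefore,
\begin{equation}\label{eq:limit}
\lim_{\varepsilon\to0}\frac{\Gamma_C}{\zeta/c_1}=e_C(a)-\frac{J_1(C)}{nc_1}.
\end{equation}

Let $C$ be generated by a uniformly random matrix with $\lfloor a'n\rfloor$ rows, where $a'>a$. Given $\ell$ other marked columns, a column lies in their span with probability at most $2^{\ell-\lfloor a'n\rfloor}$. Hence there are such codes with $e_C(a)\to1$ as $n\to\infty$, while $J_1(C)\le a'n\ln2$. Letting $a'$ approach $a$, we see that the supremum over $C$ of the right side of (\ref{eq:limit}) is at least $1-(a\ln2)/c_1$. This number is positive because $p<1/2$. It tends to $1$ as $a\to0$ with $p$ fixed. Choosing $a$, then $C$, then $\varepsilon$ proves (a).

For (b), fix $a$. As $p\to1/2$, the first channel becomes an erasure channel. By the differentiation in Lemma~\ref{lem:sum}, the right side of (\ref{eq:limit}) then tends to
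\[
e_C(a)-\frac1a\int_0^ae_C(s)\,ds .
\]
The polynomial $e_C$ is nonincreasing on $[0,1]$, so this is negative unless $e_C$ is constant. In that case $e_C(0)=e_C(1)$, and every bit is either identically zero or undetermined by all other bits. Then $C$ is a coordinate subspace and $\Gamma_C=0$ exactly.

Only finitely many codes have length at most $n_0$. Choose $p$ so close to $1/2$ that (\ref{eq:limit}) is negative for all of them other than the coordinate subspaces. Next choose a long code for which (\ref{eq:limit}) is positive, and finally choose $\varepsilon$ small enough for all these codes.
\end{proof}

Our last example explains why Theorem~\ref{th:general} concerns the whole region. Without degradedness, linear codes can attain individual maximal points outside $\cT$.

\begin{theorem}\label{th:face}
Let $W_1$ be the binary erasure channel with erasure probability $1-a$, and let $W_2$ be the binary symmetric channel with flip probability $p\in(0,1/2)$. If $c_2/\ln2<a<(1-2p)^2$, then $\cL$ contains a maximal point of $\cC$ that lies outside $\cT$.
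\end{theorem}

\begin{proof}
Here $c_1=a\ln2>c_2$. By Mrs.\ Gerber's lemma~\cite{WZ}, $I_2(P)$ is a convex function of $H(P)$, so $I_2(P)\le c_2H(P)/\ln2\le I_1(P)$. The first receiver is thus more capable, and $R_1+R_2\le c_1$ on $\cC$~\cite{ElGamal}.

Let $C$ be the even-weight code of length $n$. Then $nc_k-J_k(C)$ is the information that receiver $k$ has about the parity of $n$ uniform bits. It equals $a^n\ln2$ for $k=1$ and is at least $(1-2p)^{2n}/2$ for $k=2$. For large $n$ the first is smaller. Lemma~\ref{lem:ach} then gives $R_2=(a^n\ln2)/n>0$ and $R_1=c_1-R_2$. This point is maximal, and it lies outside $\cT$ because $c_1>c_2$.
\end{proof}

\section{Summary and Conclusion}

We have determined when linear codes achieve the capacity region of a symmetric broadcast channel in two settings. For degraded channels over a finite vector space, they do so exactly when subspace chains in a single symbol suffice. For binary channels, and for full-rank channels over a prime field, they do so exactly when timesharing suffices, whether or not the channel is degraded.

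The proofs support the explanation proposed in~\cite{NMSK}, which locates the difficulty in the shape of the cloud. In Cover's cloud, a symbol has a bias that does not change as other symbols are observed. In a linear cloud, any intermediate bias must be inferred from the other symbols, and by Lemma~\ref{lem:growth} it grows as more of them are seen. This growth produces the forced transfer of rate in Theorem~\ref{th:outer}. That theorem uses only the linearity of the cloud, so it remains valid for encoders $G_1M_1+f(M_2)$ with arbitrary $f$.

The loss can nevertheless be small compared with the gain over timesharing. Over large prime fields, linear codes can come arbitrarily close to the whole capacity region in relative terms. For binary inputs they can recover almost all of the superposition gain, although in our examples that gain is itself small. We have not obtained a single-letter formula for $\cL$, and Theorem~\ref{th:binary}(b) shows that no general formula can be based on inner codes of a fixed length.

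\end{document}
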